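# The Cost of One Spurious Cluster in the Quasi-Bernoulli Stick-Breaking Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

The quasi-Bernoulli stick-breaking process of Zeng, Miller and Duan was designed to combine a consistent posterior for the number of clusters with a fast slice sampler. We study how far these two aims are compatible. Let the truncation parameter satisfy $0\le\epsilon\le1/n$. Start the sampler at the true clustering of $n$ observations, with one observation moved to a cluster of its own that does not carry the highest label.

For regular location mixtures on $\mathbb R^d$, including Gaussian ones, we prove that after $N\to\infty$ sweeps the sampler reports too many clusters with probability tending to one if $N=o(\tau_n)$. Here $\tau_n$ is $n$ for $d=1$, $n\log n$ for $d=2$, and $n^{(d+2)/4}$ for $d\ge3$. This order is exact: with concentration parameter one and $\epsilon\le n^{-2}$, the reported number is consistent once $N/\tau_n\to\infty$. Averaging over the true parameter, we also prove failure for $N=o(n/\log^2n)$ with every kernel that has positive densities, and we construct an identifiable infinite-dimensional model in which every polynomially growing run length fails.

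## 1 Introduction

When data come from a mixture with $k_0$ components, one would like the posterior on the number of clusters $T$ to concentrate at $k_0$. Dirichlet process mixtures with a fixed concentration parameter generally lack this property (Miller and Harrison, 2014). A prior on the number of components restores it, and the resulting models are often fitted with split–merge moves (Miller and Harrison, 2018).

Zeng et al. (2020) seek consistency within the stick-breaking framework. At random breaks, their prior shrinks the rest of the stick by a factor $\epsilon$. They prove consistency in identifiable models, at almost every parameter, when $\epsilon=o(n^{-1-\lceil\alpha\rceil})$, where $\alpha$ is the concentration parameter. The choice $\epsilon=0$ is also consistent. A main argument for $\epsilon>0$ is therefore computational: it should help a slice sampler to create and delete clusters.

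In this article, we ask how long that sampler must run before its output inherits the consistency of the posterior. We give it the true clustering with one spurious singleton, placed below the highest label, and allow any $\epsilon\le1/n$. There are three main results.

1. For every kernel with positive densities, on average over the true parameter, a run of diverging length $o(n/\log^2n)$ reports too many clusters (Theorem 1).
2. For regular location families on $\mathbb R^d$, at every true parameter, the failure lasts for $n$, $n\log n$ or $n^{(d+2)/4}$ sweeps, according as $d=1$, $d=2$ or $d\ge3$. For $\alpha\ge1$ and $\epsilon\le n^{-1-\alpha}$ we find the exact order of the required run length. It is the same as for $\epsilon=0$ (Theorem 2).
3. In an identifiable Gaussian sequence model, with one true component drawn from the base measure, every polynomially growing run length fails (Theorem 3).

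In the setting where the exact order is known, the lower bound also holds for the autocorrelation time at stationarity. Redrawing the labels removes the growth of the exponent with $d$ in the run length from our initial state (Theorem 4).

Slow mixing over label orders in stick-breaking samplers was observed by Porteous et al. (2006), Papaspiliopoulos and Roberts (2008) and Hastie et al. (2015), who proposed relabeling moves. That work is the closest in subject, but it gives no rates in $n$. For finite mixtures, Kamatani (2011) obtains a diffusion limit for data augmentation when a true weight is zero. Ascolani et al. (2025) obtain a Wright–Fisher limit, on a scale of $n$ sweeps, for the marginal Gibbs sampler with uninformative data. Tosh and Dasgupta (2014) prove lower bounds for a collapsed sampler on specially constructed data sets. Franzolini and Gaffi (2026) bound the cost of one sweep of a slice sampler.

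Our results concern a label-invariant quantity, on correctly specified data, under a prior with unboundedly many components. The underlying distinction between nearly empty and duplicated components is due to Rousseau and Mengersen (2011).

## 2 Quasi-Bernoulli Mixture Model

### 2.1 Prior Construction

Fix $\alpha>0$, $\tilde p\in(0,1)$, a base measure $\mathcal G$ and component densities $f_\theta$. Independently for $l\ge1$, let

$$
b_l\sim\tilde p\,\delta_1+(1-\tilde p)\,\delta_\epsilon,\qquad \beta_l\sim\mathrm{Beta}(\alpha,1),\qquad \theta_l\sim\mathcal G,
$$

and put $w_l=(1-b_l\beta_l)\prod_{j<l}b_j\beta_j$. Write $\omega=(b_l,\beta_l,\theta_l)_{l\ge1}$, with law $\Pi$. Given $\omega$, the labels $c_1,\dots,c_n$ are independent with law $w$, and $y_i$ has density $f_{\theta_{c_i}}$. The number of clusters $T$ is the number of distinct labels. Only $\epsilon=\epsilon(n)$ depends on $n$, and $\epsilon=0$ is allowed.

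### 2.2 Posterior Sampling Algorithm

Zeng et al. (2020) use the slice sampler of Kalli et al. (2011) with a fixed positive sequence $\xi_l$ decreasing to zero. They take $\xi_l=2^{-l}$; our results hold for any such sequence. One sweep consists of two steps.

1. Given $c$, draw $u_i\sim\mathrm{Uniform}(0,\xi_{c_i})$ independently, and draw $\omega$ from its full conditional.
2. Draw each $c_i$ independently, with probabilities proportional to $\mathbf 1(u_i<\xi_l)\,w_lf_{\theta_l}(y_i)/\xi_l$.

Only finitely many coordinates of $\omega$ need to be generated. Let $c^{(N)}$ be the allocation after $N$ sweeps, and $T^{(N)}$ its number of clusters.

Suppose the data come from a mixture of $k_0$ components with positive weights. Fix a label $a\le k_0$, and number the true components by $\{1,\dots,k_0+1\}\setminus\{a\}$ in a fixed order. The **planted start** $c^{(0)}$ gives each observation the label of the component that generated it, except that one uniformly chosen observation receives label $a$. Below, $\mathbb P$ refers jointly to the data, this start and the sampler.

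## 3 Run Length Needed for Consistency

We first describe the mechanism informally. The prior suppresses extra clusters only beyond the first $l$ with $b_l=\epsilon$. While label $k_0+1$ holds a large cluster, label $a$ escapes this shrinkage and is quickly refilled whenever it empties. To correct the error, label $a$ must take over the whole cluster at label $k_0+1$.

The transfer is gradual. Halfway through it, two large components describe one true component. In a location family their parameters must then agree to order $n^{-1/4}$ in each of $d$ coordinates, which is rare under the posterior. The theorems below make this precise, and all proofs are in the appendix.

### 3.1 A Lower Bound for General Kernels

**Theorem 1.** *Suppose the densities $f_\theta$ are strictly positive with respect to a common measure. Draw the true weights and component parameters from a law that is absolutely continuous with respect to the product of the uniform law on the simplex and $\mathcal G^{k_0}$. If $\epsilon\le1/n$, $N\to\infty$ and $N=o(n/\log^2n)$, then*

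$$\mathbb P(T^{(N)}>k_0)\to1.$$

This covers the Gaussian and Laplace location–scale kernels simulated by Zeng et al. (2020), with a fixed base measure. The case $d=1$ of the next theorem shows that only the logarithmic factor could be improved at this level of generality.

### 3.2 The Exact Threshold in Location Families

Now fix the true distribution $P_0$, with weights $w^0_j>0$ and distinct parameters $\theta^0_j\in\mathbb R^d$. Call the model a *regular location family* if the following hold.

- $f_\theta(y)=f(y-\theta)$, where $f$ is positive, has $d+2$ continuous derivatives, and has a Fourier transform with no zeros.
- For every $B$, the envelope
$$F_B(y)=\max_{|\gamma|\le d+2}\ \sup_{|\theta|,|\theta'|\le B}\frac{|\partial^\gamma f(y-\theta)|}{f(y-\theta')}$$
belongs to $L^2(P_0)$.
- $\mathcal G$ has a bounded, continuous, positive density.

Examples include Gaussian and Student kernels with known scale and a Gaussian base measure. Define

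$$
\rho_n=\begin{cases}n^{-1/4},&d=1,\\ n^{-1/2}\log n,&d=2,\\ n^{-1/2},&d\ge3,\end{cases}
\qquad
\tau_n=\rho_n\,n^{1+d/4}=\begin{cases}n,&d=1,\\ n\log n,&d=2,\\ n^{(d+2)/4},&d\ge3.\end{cases}
$$

**Theorem 2 (Run-length threshold).** *Consider a regular location family, and let $N\to\infty$.*

*(i) If $\alpha>0$, $\epsilon\le1/n$ and $N=o(\tau_n)$, then $\mathbb P(T^{(N)}>k_0)\to1$.*

*(ii) Suppose $\alpha\ge1$ and $\epsilon\le n^{-1-\alpha}$, and put $\tau_n^*=\max(\tau_n,\rho_nn^\alpha)$. Then*

$$
\mathbb P(T^{(N)}=k_0)\longrightarrow\begin{cases}0&\text{if }N/\tau_n^*\to0,\\ 1&\text{if }N/\tau_n^*\to\infty.\end{cases}
$$

For $\alpha\ge1$, part (ii) covers every sequence $\epsilon(n)$ in the consistency theorem of Zeng et al. (2020). Their usual choice, $\alpha=1$ and $\epsilon=n^{-2.1}$, gives $\tau_n^*=\tau_n$. In ten dimensions, correcting one misplaced observation then takes order $n^3$ sweeps.

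The dichotomy also holds, in probability, for the fraction of the first $N$ sweeps with $T=k_0$. Indeed, apply the theorem to the least favorable sweep in $[\sqrt N,N]$ in the first case, and in $[\sqrt{N\tau^*_n},N]$ in the second.

### 3.3 A Model in Which Polynomial Run Lengths Fail

Let $\Theta=\prod_{j\ge1}[-2^{-j},2^{-j}]$, and let $\mathcal G$ be the product of uniform laws. An observation from component $\theta$ is the sequence $\theta$ plus independent standard normal noise. Relative to pure noise, its density is $\exp\sum_j(\theta_jy_j-\theta_j^2/2)$. For almost every $y$, this is positive and continuous on $\Theta$.

Finite mixtures are identifiable, as one sees by projecting onto finitely many coordinates. Thus the model meets the hypotheses stated in Theorem 4 of Zeng et al. (2020).

**Theorem 3.** *In this model, let $k_0=1$ and draw the true parameter from $\mathcal G$. If $\epsilon\le1/n$, $N\to\infty$ and $N\le n^q$ for some fixed $q$, then $\mathbb P(T^{(N)}>1)\to1$.*

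### 3.4 Stationary Behavior and Comparison with Relabeling

The slow time scale is also present without a planted start. Let $\mathcal I_n$ be the integrated autocorrelation time of $\mathbf 1(T=k_0)$ for the stationary sampler given the data, that is, one plus twice the sum of its autocorrelations. Its reciprocal is the effective sample size per sweep.

**Theorem 4.** *Assume the conditions of Theorem 2(ii).*

*(i) The posterior probability of $T\ne k_0$ has exact order $\rho_n$ in probability, and $1/\mathcal I_n=O_P(1/\tau_n^*)$.*

*(ii) Modify the sampler by redrawing the labels, given the partition, before every sweep. From the planted start, $\mathbb P(T^{(N)}=k_0)\to1$ whenever $N/(n\rho_n)\to\infty$. In particular, $N/n^{3/4}\to\infty$ suffices in every fixed dimension.*

The posterior rate is auxiliary to our argument; see Chambaz and Rousseau (2008) for related bounds. The redraw in part (ii) does not involve the data. It consists of an ordering of the clusters and geometric gaps between their labels, as in the proof of Theorem 1 of Zeng et al. (2020).

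## 4 Discussion

The quasi-Bernoulli prior obtains consistency by shrinking the end of the stick. This makes the number of clusters sensitive to the order of the labels, which the slice sampler changes slowly. In regular location families, no fixed $\alpha$, $\tilde p$ or slice sequence, and no $\epsilon\le1/n$, improves on $\tau_n$. Theorem 4 gives a quantitative reason to add relabeling moves.

Our upper bounds concern the planted start and are not worst-case mixing bounds. We do not determine the exact threshold for $\alpha<1$ or for unknown component scales, and we do not treat $\epsilon>1/n$. Nor do we analyze split–merge samplers, so the finite-sample comparison reported by Zeng et al. (2020) is not contradicted.

## Appendix A: Proofs

Write $k=k_0$. Throughout, $n$ is large and $\epsilon\le1/n$. Positive constants $C$ and $\kappa$ may change from line to line and do not depend on $n$.

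### A.1 Preliminaries

Let $\pi$ be the posterior of $(c,\omega,u)$, and let $P$ be the transition operator of $c$. Since the sampler has two blocks, $P$ is self-adjoint and nonnegative on $L^2(\pi)$ (Liu et al., 1994). Its Dirichlet form is

$$
\mathcal E(h)=\langle h,(I-P)h\rangle=\min_H\pi\big[\{h(c)-H(\omega,u)\}^2\big].\tag{1}
$$

In particular, $\mathcal E(|h|)\le\mathcal E(h)$. The spectrum lies in $[0,1]$, so

$$
\mathcal E(P^Nh)\le\frac{\pi(h^2)}N,\qquad \mathcal E(h-P^Nh)\le\mathcal E(h),\qquad \pi\{(h-P^Nh)^2\}\le N\mathcal E(h).\tag{2}
$$

Put $S_l=\sum_{j\ge l}w_j$, $s=S_{k+1}$ and $\hat s(c)=n^{-1}\#\{i:c_i>k\}$. Define

$$\mathcal C=\{c:\hat s(c)=0\},\qquad \mathcal Z=\{c:\text{some label }l\le k\text{ is empty}\}.$$

Outside $\mathcal Z$, we have $T=k$ on $\mathcal C$ and $T>k$ off $\mathcal C$.

Let $K=\min\{l:b_l=\epsilon\}$, which is geometric. Set $\bar w_l=w_l$ for $l<K$ and $\bar w_K=S_K$. Write $\phi=(\bar w_l,\theta_l)_{l\le K}$, with mixture density $p_\phi$. A change of variables shows that, given $K=m$, the weights $\bar w$ have density

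$$
\alpha^{m-1}\,\bar w_m^{\alpha-1}\prod_{l<m}S_l^{-1}\tag{3}
$$

on the simplex. Let $Q_\phi$ be the product law on allocations with probabilities $q_{il}=\bar w_lf_{\theta_l}(y_i)/p_\phi(y_i)$. Write $p_\phi(y)=\prod_ip_\phi(y_i)$, and let $p(y)$ be the marginal density of the data.

**Lemma 1.** *For bounded $h\ge0$,*

$$
\pi(h)\ge\frac14\int Q_\phi(h)\frac{p_\phi(y)}{p(y)}\,d\Pi,\qquad
\mathcal E(h)\ge\frac{\xi_{k+1}}{4\xi_1}\int_{K=k+1}\operatorname{Var}_{Q_\phi}(h)\frac{p_\phi(y)}{p(y)}\,d\Pi.
$$

**Proof.** For $l\le K$ we have $w_l\ge(1-\epsilon)\bar w_l$, and $(1-\epsilon)^n\ge1/4$. Hence $\pi$ dominates the measure $\{p_\phi(y)/4p(y)\}\Pi(d\omega)Q_\phi(dc)$, extended by the conditional law of $u$. This proves the first bound.

By (1), the second follows if $E\operatorname{Var}(h\mid u)\ge(\xi_K/\xi_1)\operatorname{Var}(h)$ under $Q_\phi$. Consider the one-coordinate chain $c_i\to u_i\to c_i'$. With probability at least $\xi_K/\xi_1$ we have $u_i<\xi_K$, and then the law of $c'_i$ does not depend on $c_i$. Its nontrivial eigenvalues therefore lie in $[0,1-\xi_K/\xi_1]$. The same holds for the tensor product over $i$, as in Witsenhausen (1975), and this is the required inequality. ∎

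The next lemma compares the sampler with a one-dimensional electrical network.

**Lemma 2.** *Let $\lambda$ be a measure of mass at most one. For $x\in[1/n,x_1]\subset(0,1)$, let $Q_{x,z}$ be a probability law, continuously differentiable in $x$, whose support is finite and does not depend on $x$. Suppose its Fisher information in $x$ is at most $Cn/\{x(1-x)\}$. Put*

$$\mu_x=\int Q_{x,z}\,\lambda(dz),\qquad V_x(h)=\int\operatorname{Var}_{Q_{x,z}}(h)\,\lambda(dz).$$

*Suppose that, for a continuous $\varpi>0$ and all bounded $h\ge0$,*

$$
\int\mu_x(h)\varpi(x)\,dx\le C\pi(h),\qquad \int V_x(h)\varpi(x)\,dx\le C\mathcal E(h).\tag{4}
$$

*Define $R(x)=n\int_{1/n}^x\{v(1-v)\varpi(v)\}^{-1}dv$ and $M(x)=\int_{1/n}^x\varpi(v)\,dv$. Then*

$$
|\mu_x(h)-\mu_{1/n}(h)|^2\le CR(x)\mathcal E(h),\qquad
\mu_{1/n}(h)^2\le C\Big\{R(x)\mathcal E(h)+\frac{\pi(h^2)}{M(x)}\Big\}.
$$

**Proof.** The derivative of $Q_{x,z}(h)$ is the covariance of $h$ with the score. Thus $|\partial_x\mu_x(h)|^2\le CnV_x(h)/\{x(1-x)\}$. Integration, Cauchy–Schwarz and (4) give the first bound. By (4), some $v\le x$ has $\mu_v(h)^2\le\mu_v(h^2)\le C\pi(h^2)/M(x)$. Applying the first bound at $v$ gives the second. ∎

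### A.2 Proof of Theorem 1

Regard the sampler as a chain on pairs $(y,c)$ that leaves $y$ fixed. It is reversible for the joint law $\bar\pi$ of $(y,c)$ under the model. Its Dirichlet form $\bar{\mathcal E}$ is the integral of $\mathcal E$ against $p(y)$. Both (2) and Lemma 2 apply to this chain.

*Step 1: comparison with the planted start.* Let $\zeta$ be the true parameter, labeled as in the planted start. After discarding an event of arbitrarily small probability, we may assume that its density is bounded and that its weights are at least some $w_*>0$.

Draw $\vartheta\sim\mathcal G$ independently and put $X_i=f_\vartheta(y_i)/p_\zeta(y_i)$. Given $(\zeta,\vartheta)$, these variables are independent, identically distributed and positive, with mean one. Hence $n^{-1}\sum(X_i-1)\to0$ and $n^{-2}\sum(X_i-1)^2\to0$ almost surely. For fixed $A\ge2$, the event

$$
O=\Big\{\sum_iX_i\le2n,\quad\inf_{0\le x\le A/n}\prod_i(1-x+xX_i)\ge\tfrac12\Big\}
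$$

therefore has probability tending to one.

Let $\lambda$ be the law of $z=(\zeta,\vartheta,y)$ restricted to $O$. Form $\phi(x)$ by giving weight $x$ and label $a$ to $\vartheta$, and multiplying the weights of $\zeta$ by $1-x$. Take $Q_{x,z}=\delta_y\otimes Q_{\phi(x)}$.

This law assigns observation $i$ to label $a$ with odds $xX_i/(1-x)$, and otherwise allocates it according to $Q_\zeta$. On $O$ its Fisher information is

$$\sum_i\frac{q_{ia}(1-q_{ia})}{x^2(1-x)^2}\le\frac{Cn}x.$$

Also, $p_{\phi(x)}(y)\ge p_\zeta(y)/2$. The density (3) and the Jacobian $(1-x)^{k-1}$ are bounded below. Integrating Lemma 1 against $p(y)$ therefore gives (4) on $[1/n,A/n]$, with $\varpi=1$ and constants independent of $A$.

Let $I$ be the misplaced index, and let $\nu$ be the law of $(y,c^{(0)})$ restricted to $O\cap\{X_I\ge1/B\}$. The omitted mass tends to zero as $n\to\infty$ and then $B\to\infty$. For $x\in[1/n,2/n]$ and $X_i\ge1/B$, the probability under $Q_{\phi(x)}$ that label $a$ holds exactly observation $i$ is

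$$\frac{xX_i}{1-x}\prod_j\Big(1+\frac{xX_j}{1-x}\Big)^{-1}\ge\frac{e^{-8}}{nB}.$$

Given this event, the other labels follow $Q_\zeta$, as they do in the planted start. Hence $\nu\le CB\mu_x$ for these $x$. By (4) and Lemma 2,

$$
\nu\le CBn\,\bar\pi,\qquad \nu(h)^2\le CB^2n\Big\{\bar{\mathcal E}(h)\log A+\frac{\bar\pi(h^2)}A\Big\}.\tag{5}
$$

*Step 2: empty labels are rare.* Put $\mathcal Z'=\mathcal Z\cap\{\hat s\ge w_*/4\}$. Under the model, $n\hat s$ is $\mathrm{Binomial}(n,s)$ given $\omega$. Up to exponentially small probability, $\mathcal Z'$ thus implies $s\ge w_*/8$. In that case $b_l=1$ and $w_l\ge(1-\beta_l)w_*/8$ for all $l\le k$. Consequently,

$$\bar\pi(\mathcal Z')\le e^{-\kappa n}+k\,Ee^{-\kappa n(1-\beta_1)}\le C/n.$$

Equations (2) and (5) give $\nu(P^N\mathbf 1_{\mathcal Z'})^2\le CB^2(N^{-1}\log A+A^{-1})$. Letting $n$, then $A$, then $B$ tend to infinity, we obtain

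$$
\mathbb P(c^{(N)}\in\mathcal Z')\to0\quad\text{for every }N\to\infty.\tag{6}
$$

*Step 3: the last cluster persists.* Write $\hat s_j=\hat s(c^{(j)})$. We have $\mathbb P(\hat s_0\ge3w_*/4)\to1$. By (6), it remains to show $\mathbb P(|\hat s_N-\hat s_0|>w_*/2)\to0$.

Consider the chain started from $\bar\pi$. Two successive allocations each have the prior joint law with the intervening $\omega$. Binomial concentration gives $\|\hat s_1-\hat s_0\|_p\le C\sqrt{p/n}$ for $p\ge2$.

We use the forward–backward decomposition of Lyons and Zheng (1988), in the discrete form employed by Naor et al. (2006). Put $g_j=(P\hat s)(c^{(j)})$. Then

$$
2(\hat s_N-\hat s_0)=\sum_{j=1}^N(\hat s_j-g_{j-1})-\sum_{j=1}^N(\hat s_{j-1}-g_j)+(\hat s_N-g_N)-(\hat s_0-g_0).
$$

Every term in parentheses on the right has $L^p$ norm at most $2\|\hat s_1-\hat s_0\|_p$. The first sum consists of martingale differences. By reversibility, so does the second when read backwards.

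For martingale differences and $p\ge2$, Rio (2009) proves $\|\sum D_j\|_p^2\le(p-1)\sum\|D_j\|_p^2$. It follows that $\|\hat s_N-\hat s_0\|_p\le Cp\sqrt{N/n}$. Take $p=\log n$. Since $N=o(n/\log^2n)$, Markov's inequality bounds the stationary probability of $|\hat s_N-\hat s_0|>w_*/2$ by $n^{-2}$ for large $n$. The first inequality in (5) completes the proof. ∎

### A.3 Proof of Theorem 2

Put $\delta=n^{-1/2}$, $D=k(d+1)-1$ and $w_*=\min_jw_j^0$. Let $p_0$ be the true density. Choose disjoint balls $B_j$ of radius $r_0\le1$ centered at the $\theta^0_j$. Put $r(\theta)=\min(1,\min_j|\theta-\theta_j^0|^2)$, and for a mixing measure $G$ define

$$
\Delta(G)=\int r\,dG+\sum_{j=1}^k\Big\{|G(B_j)-w_j^0|+\Big|\int_{B_j}(\theta-\theta_j^0)\,dG\Big|\Big\}.
$$

This is a variant of the losses of Manole and Ho (2022). We identify $\phi$ with its mixing measure and abbreviate $\Delta(\phi)$ to $\Delta$.

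**Lemma 3.** *(a) There is a bounded vector-valued function $\psi$ such that $|\int\psi\,(p_G-p_0)|\ge\kappa\Delta(G)$ for all $G$.*

*(b) For fixed $A$ and $B$, we have $\log\{p_G(y)/p_0(y)\}=O_P(1)$ uniformly over $G$ supported in $\{|\theta|\le B\}$ with $\Delta(G)\le A\delta$.*

**Proof.** (a) We use an interpolating function, in the spirit of the dual certificates of Candès and Fernandez-Granda (2014). Let $\mathcal S$ be the class of real Schwartz functions with compactly supported Fourier transform. It is closed under products and under multiplication by polynomials. Since $\hat f$ has no zeros, Fourier inversion writes every $\Psi\in\mathbb R+\mathcal S$ as $\Psi(\theta)=\int\psi f_\theta$ with $\psi$ bounded.

There is a positive $A_0\in\mathcal S$: convolve the square of a nonzero member with a Gaussian density. Choose a polynomial $q_0$ with $q_0A_0=1$ at each $\theta_j^0$, and put

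$$\Psi_0=(1-q_0A_0)^2+A_0\prod_j|\theta-\theta_j^0|^2.$$

This function vanishes exactly at the true parameters, grows quadratically near them, and tends to one at infinity. Thus $\Psi_0\ge\kappa r$.

Let $g$ be $\mathbf 1_{B_j}$ or a coordinate of $(\theta-\theta_j^0)\mathbf 1_{B_j}$. Choose a polynomial $q$ such that $qA_0$ matches the value and gradient of $g$ at every true parameter. Then $|qA_0-g|\le Cr$. The statistics corresponding to $\Psi_0$ and these finitely many functions $qA_0$ control every term of $\Delta$.

(b) Enlarge $B$ so that $\{|\theta|\le B\}$ contains every $B_j$. Taylor expansion in each $B_j$ writes $p_G-p_0$ as an integral of the functions $\partial^\gamma f_\theta$, with $|\gamma|\le2$ and $|\theta|\le B$, against a signed measure. That measure has total variation at most $C\Delta(G)$ and gives total mass zero to $\gamma=0$. Hence $Y_i=p_G(y_i)/p_0(y_i)-1$ satisfies $|Y_i|\le C\delta F_B(y_i)$.

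Sobolev's inequality bounds the supremum of a function on a ball by the $L^2$ norms of its derivatives up to order $d$. Together with the envelope condition, it gives

$$
\max_{|\gamma|\le2}\sup_{|\theta|\le B}\Big|\sum_i\Big\{\frac{\partial^\gamma f_\theta(y_i)}{p_0(y_i)}-\mathbf 1(\gamma=0)\Big\}\Big|=O_P(\sqrt n).\tag{7}
$$

Uniformly in $G$, we therefore have $\sum Y_i=O_P(1)$, $\sum Y_i^2=O_P(1)$ and $\max|Y_i|=o_P(1)$. Expanding the logarithm proves (b). ∎

Let $\rho(t)=\int\min(1,t/r)\,d\mathcal G$. Integration near the true parameters gives $\rho(\delta)\asymp\rho_n$. Also, $\rho(At)\le A\rho(t)$ for $A\ge1$.

**Lemma 4.** *For $0<t\le w_*/16$ and $x>0$:*

$$
\begin{aligned}
&\text{(a)}\quad\Pi(\Delta\le t)\le Ct^D;\\
&\text{(b)}\quad\Pi(\Delta\le t,\ \min\nolimits_{l\le k}\bar w_l\le x)\le Ct^Dx;\\
&\text{(c)}\quad\Pi(\Delta\le t,\ K>k,\ w_*/4\le s\le3w_*/4)\le Ct^{D+d/2};\\
&\text{(d)}\quad\Pi(\Delta\le t,\ K>k,\ s\le x)\le Ct^Dx^\alpha;\\
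&\text{(e)}\quad\Pi(\Delta\le t,\ K>k)\le Ct^D\rho(t)\quad\text{if }\alpha\ge1.
\end{aligned}
$$

**Proof.** Condition on $K=m$. Factors polynomial in $m$ are harmless, because $K$ is geometric.

If $\Delta\le t$, then $m\ge k$, and each $B_j$ contains a component of weight at least $w_*/(2m)$. Select one in each ball and call them the *leaders*. There are at most $m^k$ choices of their labels, so fix one. Let $E$ be the event that $\Delta\le t$ and this choice is valid. Let $W$ be the event that all leaders have weight at least $w_*/(4m)$. Let $\mathcal H$ be generated by the weights and parameters of the other components. We claim that

$$
\Pi(E\mid\mathcal H)\le Cm^Ct^D\,\Pi(W\mid\mathcal H).\tag{8}
$$

Given $\mathcal H$, the leaders have $k-1$ free weights. On $W$, the logarithm of (3) has gradient at most $Cm^2$ in these weights. Around any weight vector allowed by $E$, a ball of radius $\kappa/m^2$ lies in $W$. The conditional density at that vector is therefore at most $Cm^{2(k-1)}\Pi(W\mid\mathcal H)$.

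The constraint $\Delta\le t$ confines each leader's weight to an interval of length $2t$. Given the weights, it confines each leader's parameter to a ball of radius $Cmt$. Since $\mathcal G$ has a bounded density, (8) follows, and so does (a).

For each remaining part, it suffices to find an $\mathcal H$-measurable consequence of the event and bound its probability jointly with $W$. Some leader has label at least $k$, so on $W$ we have $S_l\ge\kappa/m$ for all $l\le k$.

(b) If a leader has weight at most $x$, then $Cmx\ge1$ and (8) suffices. For a nonleader $l\le k$, we have $\bar w_l\ge\kappa(1-\beta_l)/m$ on $W$. Thus $\Pi(W,\bar w_l\le x)\le Cmx$.

(c) The nonleaders have total weight at least $w_*/16$. Otherwise each leader would have weight at least $7w_*/8$. We would then have $s\ge7w_*/8$ if some leader had label above $k$, and $s<w_*/16$ if none did. Hence some nonleader has weight at least $\kappa/m$, and so $r(\theta_l)\le Cmt$. This has probability at most $Cm(mt)^{d/2}$.

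(d) If a leader has label above $k$, then $Cmx\ge1$ and (8) suffices. Otherwise $s$ is $\mathcal H$-measurable, and $s=\beta_kS_k\ge\kappa\beta_k/m$ on $W$. Thus $\Pi(W,s\le x)\le(Cmx)^\alpha$.

(e) Every nonleader satisfies $\bar w_lr(\theta_l)\le t$. If there is a nonleader $l\le k$, then on $W$ this implies $(1-\beta_l)r(\theta_l)\le Cmt$. Otherwise some nonleader has weight at least $s/m$, which on $W$ implies $\beta_kr(\theta_l)\le Cm^2t$. For $\alpha\ge1$, both $\beta_l$ and $1-\beta_l$ have bounded densities. Either event therefore has probability at most $Cm^C\rho(t)$. ∎

Let $\chi$ equal zero below $w_*/3$, equal one above $2w_*/3$, and be linear in between. Put $h_0=\chi(\hat s)$, $h_1=\mathbf 1_{\mathcal C^c}$ and $Z=p(y)/p_0(y)$.

**Lemma 5.** *The variable $Z$ has exact order $\delta^D$ in probability, and*

$$\pi(\mathcal Z)=O_P(n^{-1}),\qquad \mathcal E(h_0)=O_P(n^{-1-d/4}).$$

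*If $\alpha\ge1$ and $\epsilon\le n^{-1-\alpha}$, then also $\mathcal E(h_1)=O_P(n^{-\alpha})$ and $\pi(T\ne k)=O_P(\rho_n)$.*

**Proof.** Apply Lemma 1 with $h=1$, keeping only $K=k$ and a $\delta$-ball around the truth. Lemma 3(b) gives $Z^{-1}=O_P(\delta^{-D})$.

Let $E_n=\{|n^{-1}\sum\psi(y_i)-\int\psi p_0|\le A\delta\}$. Its true probability is at least $1-C/A^2$. Write $\mathbb P_\omega$ for the model law of $(c,y)$ given $\omega$. The mixing measures of $\omega$ and $\phi$ differ by at most $\epsilon$ in total variation. Lemma 3(a) and Hoeffding's inequality therefore give

$$\mathbb P_\omega(E_n)\le C_Ae^{-2\kappa n\Delta^2}.$$

The same bound holds conditionally on any one $c_i$, since one observation changes the average by $O(1/n)$. For $U=U(c,\omega)\in[0,1]$, Fubini's theorem and Cauchy–Schwarz give

$$
E_0[\mathbf 1_{E_n}Z\pi(U)]=\int E_\omega[U\mathbf 1_{E_n}]\,d\Pi\le C_A\int(E_\omega U^2)^{1/2}e^{-\kappa n\Delta^2}d\Pi.\tag{9}
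$$

Sum over the shells $(j-1)\delta\le\Delta<j\delta$. Each bound in Lemma 4, evaluated at $t=\delta$, then bounds the corresponding integral of $e^{-\kappa n\Delta^2}$, up to a constant factor and an additive $e^{-\kappa n}$. We use this with Markov's inequality in the following cases.

- Taking $U=1$ gives $Z=O_P(\delta^D)$.
- For $U=\mathbf 1_{\mathcal Z}$ and $K\ge k$, the square root in (9) is at most $k\exp(-n\min_{l\le k}\bar w_l/4)$. Integrating Lemma 4(b) against $(n/4)e^{-nx/4}dx$ gives $\pi(\mathcal Z)=O_P(1/n)$.
- For $U=\{h_0-\chi(s)\}^2$, binomial concentration bounds the square root by $C/n$. It is at most $Ce^{-\kappa n}$ unless $s\in[w_*/4,3w_*/4]$, which forces $K>k$. Lemma 4(c) and (1) give the bound on $\mathcal E(h_0)$.
- For $U=\mathbf 1(\mathcal C,K>k)$, the square root is at most $e^{-ns/2}\mathbf 1(K>k)$. Lemma 4(d) gives $\pi(\mathcal C,K>k)=O_P(n^{-\alpha})$.
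- For $\alpha\ge1$, Lemma 4(e) gives $\pi(K>k)=O_P(\rho_n)$.

Finally, a union bound gives $\mathbb P_\omega(E_n,\max c_i>K)\le C_An\epsilon\,e^{-2\kappa n\Delta^2}$. The equality in (9) then yields $\pi(\max c_i>K)=O_P(n\epsilon)$. The last two claims follow from

$$
\begin{aligned}
\mathcal E(h_1)&\le\pi(\mathcal C,K>k)+\pi(\max c_i>K),\\
\pi(T\ne k)&\le\pi(\mathcal Z)+\pi(K>k)+\pi(\max c_i>K),
\end{aligned}
$$

where the first line is (1) with $H=\mathbf 1(K>k)$. ∎

**Proof of Theorem 2.** Write $F_i=F_B(y_i)$ for a large fixed $B$. We work on a data event of probability arbitrarily close to one. On it, the preceding $O_P$ bounds hold with fixed constants, $\sum F_i^2\le Cn$, and $\max F_i=o(\sqrt n)$. Now $\nu$ denotes the conditional law of the planted start given the data.

*Step 1: a path that transfers the last cluster.* Let $\zeta_0\in\mathbb R^D$ be the truth with its planted labels. Let $\lambda$ be uniform on

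$$\{z=(\zeta,e):|\zeta-\zeta_0|\le\delta,\ e\in\mathbb R^d,\ |e|\le r_0/2\},$$

and put $\ell(x)=[\delta/\{\delta+x(1-x)\}]^{1/2}$. Let $(\eta,\vartheta)$ be the weight and parameter of component $k+1$ in $\zeta$. Define $\phi(x,z)$ by splitting that component as follows, leaving the others unchanged:

$$
\begin{aligned}
\bar w_a&=x\eta,&\theta_a&=\vartheta+(1-x)\ell(x)e,\\
\bar w_{k+1}&=(1-x)\eta,&\theta_{k+1}&=\vartheta-x\ell(x)e.
\end{aligned}
$$

The split preserves total weight and mean. It adds $\eta x(1-x)\ell^2|e|^2\le\delta$ to the second moment. Thus $\Delta\le C\delta$, and Lemmas 3 and 5 give $p_\phi(y)/p(y)\ge\kappa\delta^{-D}$.

The map $(x,z)\mapsto\phi$ is injective, with Jacobian $\eta\ell(x)^d$. By (3) and Lemma 1, condition (4) holds for $Q_{x,z}=Q_{\phi(x,z)}$ with

$$\varpi(x)=\ell(x)^d(1-x)^{\alpha-1}.$$

Let a dot denote differentiation in $x$. The Fisher information is at most $\sum_{i,l}q_{il}\{\partial_x\log(\bar w_lf_{\theta_l}(y_i))\}^2$. By the envelope condition, this is at most

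$$
C\sum_iF_i^2\sum_l\Big(\frac{\dot{\bar w}_l^2}{\bar w_l}+\bar w_l|\dot\theta_l|^2\Big)
\le Cn\Big\{\frac1{x(1-x)}+\ell^2+x(1-x)\dot\ell^2\Big\}\le\frac{Cn}{x(1-x)},
$$

because $|\dot\ell|\le1/\{2x(1-x)\}$. Hence Lemma 2 applies.

*Step 2: comparison with the planted start.* Let $\zeta$ and $\zeta'$ be $k$-component parameters within $C\delta$ of the same labeling of the truth. Their allocation probabilities for observation $i$ have log ratios bounded by $C\delta F_i=o(1)$. The corresponding $\chi^2$ divergence is at most $C\delta^2F_i^2$. Multiplying over $i$ and applying Cauchy–Schwarz gives

$$
Q_\zeta(h)^2\le CQ_{\zeta'}(h^2).\tag{10}
$$

At $x=1/n$, we have $\kappa/(nF_i)\le q_{ia}\le F_i/n$. Deleting component $a$ and renormalizing leaves a parameter within $C\delta$ of $\zeta_0$. Given the data, the true labels have law $Q_{\zeta_0}$. Therefore

$$
\sum_c\frac{\nu(c)^2}{Q_{1/n,z}(c)}\le\frac1{n^2}\sum_i\frac1{q_{ia}}\prod_j\frac{1+C\delta^2F_j^2}{1-q_{ja}}\le C.
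$$

For $0\le h\le1$, it follows that $\nu(h)^2\le C\mu_{1/n}(h)$. Lemma 2 now gives

$$
\nu(h)^4\le C\Big\{R(x)\mathcal E(h)+\frac{\pi(h^2)}{M(x)}\Big\}.\tag{11}
$$

On $[0,1/2]$, the function $\ell^d$ is decreasing, and $\int_{1/n}^{1/2}\ell^d\asymp\rho_n$. Also, $\ell(x)^{-d}\le C\{1+(x/\delta)^{d/2}\}$. Consequently, for $2/n\le x\le1/2$,

$$
R(x)\le Cn\{\log(nx)+(x/\delta)^{d/2}\},\qquad M(x)\ge\kappa x\rho_n.\tag{12}
$$

If also $x\le\delta$, then $M(x)\ge\kappa x$.

*Step 3: lower bounds.* Apply (11) to $P^N\mathbf 1_{\mathcal Z}$ with $x=A/n$. By (2) and Lemma 5,

$$\nu(P^N\mathbf 1_{\mathcal Z})^4\le C\{(1+\log A)/N+1/A\}.$$

Since $A$ is arbitrary, $\mathbb P(c^{(N)}\in\mathcal Z)\to0$.

Next put $g=|h_0-P^Nh_0|$. Since $\mathbf 1_{\mathcal C}\le1-h_0$,

$$\nu(P^N\mathbf 1_{\mathcal C})\le1-\nu(h_0)+\nu(g).$$

The law of large numbers for the true labels gives $\nu(h_0)\to1$ in probability. For fixed $x\in(0,1/2]$, equations (2), (11), (12) and Lemma 5 give

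$$\nu(g)^4\le C\Big\{n^{-d/4}\log n+x^{d/2}+\frac N{x\tau_n}\Big\}.$$

If $N=o(\tau_n)$, let $n\to\infty$ and then $x\to0$. We obtain $\mathbb P(c^{(N)}\in\mathcal C)\to0$, which proves part (i).

In part (ii), the same conclusion is needed for $N=o(\rho_nn^\alpha)$ when $\alpha>1+d/4$. Replace $h_0$ by $h_1$ and take $x=1/2$. Then

$$\nu(g)^4\le C\{n^{1+d/4-\alpha}+N/(\rho_nn^\alpha)\}\to0.$$

*Step 4: upper bound.* Put $\sigma=\max(\alpha,1+d/4)$, so that $\tau_n^*=\rho_nn^\sigma$. For $1/n\le v\le1$ we have $v^{-\alpha}\le n^{\sigma-1-d/4}v^{-1-d/4}$. Hence

$$
R(1-1/n)\le Cn\int_{1/n}^{1/2}v^{-\alpha}\{1+(v/\delta)^{d/2}\}\,dv\le Cn^\sigma.
$$

Fix $0\le h\le1$. The integral of $\varpi$ over $[1-2/n,1-1/n]$ is at least $\kappa n^{-\alpha}$. By (4), some $x$ in this interval has $V_x(h)\le Cn^\alpha\mathcal E(h)$. At this $x$,

$$Q_{x,z}(\mathcal C)\ge\prod_i(1-2F_i/n)\ge\kappa.$$

Moreover, $Q_{x,z}(\cdot\mid\mathcal C)=Q_{\zeta'}$, where $\zeta'$ is within $C\delta$ of a labeling $\zeta_1$ of the truth by $1,\dots,k$. Cauchy–Schwarz gives

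$$|Q_{x,z}(h)-Q_{\zeta'}(h)|^2\le C\operatorname{Var}_{Q_{x,z}}(h).$$

Average the right side of (10) over a $\delta$-ball around $\zeta_1$, and use Lemmas 1, 3 and 5. This gives $Q_{\zeta'}(h)^2\le C\pi(h^2)$. Thus $\mu_x(h)^2\le C\{n^\alpha\mathcal E(h)+\pi(h^2)\}$. By the first bound of Lemma 2 and Step 2,

$$
\nu(h)^4\le C\{n^\sigma\mathcal E(h)+\pi(h^2)\}.\tag{13}
$$

Take $h=P^N\mathbf 1(T\ne k)$. By (2) and Lemma 5, the right side is at most $C(\tau_n^*/N+\rho_n)$. This tends to zero when $N/\tau_n^*\to\infty$. ∎

### A.4 Proof of Theorem 3

Use the notation of Section A.2, with $k=w_*=1$ and $s=1-w_1$. Equations (5) and (6) hold without any upper bound on $N$. It therefore suffices to show $\mathbb P(\hat s_N<1/2)\to0$.

Fix $d>8(q+1)$, and let $|\cdot|_d$ be the Euclidean norm of the first $d$ coordinates. Let $U$ be the average of $\exp(-|y_{2i}-y_{2i-1}|_d^2)$ over $i\le n/2$. A Gaussian integral gives

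$$E_\omega U=5^{-d/2}\sum_{l,j}w_lw_j\exp(-|\theta_l-\theta_j|_d^2/5).$$

Under the one-component truth, the mean is $5^{-d/2}$. Thus $E_n=\{U\ge5^{-d/2}-n^{-1/3}\}$ has true probability tending to one.

Let $W=\sum_{l\ge2}w_l\mathbf 1(|\theta_l-\theta_1|_d\le n^{-1/8})$. The weights and parameters are independent, so Markov's inequality gives $\Pi(W>1/8)\le Cn^{-d/8}$. If $W\le1/8$ and $s\in[1/4,3/4]$, then $E_\omega U\le5^{-d/2}-\kappa n^{-1/4}$. In that case Hoeffding's inequality gives $\mathbb P_\omega(E_n)\le e^{-\kappa\sqrt n}$. Under the model, the event $E_n\cap\{1/4\le s\le3/4\}$ consequently has probability at most $Cn^{-d/8}$.

Suppose a sweep takes $\hat s$ from at least $1/2$ to below $1/2$. Then either the intervening $s$ lies in $[1/4,3/4]$, or one of the two values of $\hat s$ differs from $s$ by at least $1/4$. For the chain started from $\bar\pi$, the second alternative has probability at most $Ce^{-\kappa n}$.

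A union bound over sweeps and (5) show that, under $\nu$, the probability of $E_n$ together with such a crossing by time $N$ is at most $CBnNn^{-d/8}\to0$. Since $\hat s_0=1-1/n$, the result follows. ∎

### A.5 Proof of Theorem 4

Use the notation and data event of Section A.3, and put $\varphi=\mathbf 1(T\ne k)$.

(i) By (7) and the bound on $\max|Y_i|$ in Lemma 3,

$$Q_{x,z}(\hat s)=\frac{\bar w_{k+1}}n\sum_i\frac{f_{\theta_{k+1}}(y_i)}{p_\phi(y_i)}=\bar w_{k+1}+o(1)$$

uniformly along the path. The variance of $\hat s$ under $Q_{x,z}$ is at most $1/n$. For $x\le1/4$ we have $\bar w_{k+1}\ge3w_*/4-o(1)$, so $\mu_x(h_0)\to1$ uniformly. By (4) and (12),

$$\pi(h_1)\ge\pi(h_0)\ge\kappa\rho_n.$$

Both $h=h_0$ and $h=h_1$ satisfy $h(1-\varphi)\le\mathbf 1_{\mathcal Z}$. Lemma 5 therefore gives $\pi(\varphi)\asymp\rho_n$ and

$$\operatorname{Cov}_\pi(\varphi,h)\ge\pi(h)\{1-\pi(\varphi)\}-\pi(\mathcal Z)\ge\kappa\rho_n.$$

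By Cauchy–Schwarz in the spectral representation, and nonnegativity of $P$,

$$
\operatorname{Cov}_\pi(\varphi,h)^2\le\mathcal E(h)\sum_{j\ge0}\operatorname{Cov}_\pi(\varphi,P^j\varphi)\le\mathcal E(h)\,\mathcal I_n\,\pi(\varphi).
$$

Thus $\mathcal I_n\ge\kappa\rho_n/\mathcal E(h)$ for both choices of $h$. Lemma 5 gives $\mathcal I_n\ge\kappa\tau_n^*$.

(ii) Let $J$ be conditional expectation under $\pi$ given the partition. It is an orthogonal projection, and $J\varphi=\varphi$. The error probability after $N$ modified sweeps is $\nu(h)$, where $h=(JPJ)^N\varphi$.

The operator $JPJ$ is self-adjoint and nonnegative. Its Dirichlet form agrees with $\mathcal E$ on functions of the partition. Hence (2) gives $\mathcal E(h)\le C\rho_n/N$, and also $\pi(h^2)\le C\rho_n$.

Repeat Step 4 of Section A.3 on the interval $[1/n,2/n]$, conditioning on label $a$ being empty instead of on $\mathcal C$. This interval has $\varpi$-mass at least $\kappa/n$, and $R(2/n)\le Cn$. The conditioning event has probability at least $\prod_i(1-2F_i/n)\ge\kappa$.

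The conditional law is $Q_{\zeta'}$ with $|\zeta'-\zeta_0|\le C\delta$. Since $h$ depends only on the partition, renaming label $k+1$ as $a$ leaves $Q_{\zeta'}(h)$ unchanged. Thus $Q_{\zeta'}(h)^2\le C\pi(h^2)$ as before. In place of (13) we obtain

$$\nu(h)^4\le C\{n\mathcal E(h)+\pi(h^2)\}\le C(n\rho_n/N+\rho_n)\to0.\qquad∎$$
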